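# The Size of Convex Polynomial Relaxations of Monomials of Odd Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex terms in global optimization are commonly relaxed by introducing auxiliary variables and imposing simple convex constraints on them. This paper asks how closely such a reformulation can approach the convex and concave envelopes of $x^{2k+1}$ on $[a,b]$, where $k\geq1$ and $a<0<b$ are fixed. We construct a system of convex quadratic inequalities with error at most $\varepsilon$ and with $O(\log\log(1/\varepsilon))$ variables and constraints. We prove that this order is optimal among all systems of globally convex polynomial inequalities of any fixed degree. We also show that no finite system of real analytic convex constraints, each defining a closed set, gives both envelopes exactly.

**Key words:** Odd degree, Monomial, Convex envelope, Extended formulation, Convex quadratic constraint, Global optimization

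## 1. Introduction

Spatial Branch-and-Bound algorithms obtain their bounds from convex relaxations. These are usually built by reformulation: subexpressions are replaced by new variables, and each defining equation is relaxed separately (McCormick, 1976; Smith and Pantelides, 1999). For a polynomial problem, the result typically consists of linear inequalities and of constraints such as $w\geq x^2$.

Liberti and Pantelides (2003) determined the envelopes of $x^{2k+1}$ over a range containing zero, and showed that reformulating this term as the product of $x$ and $x^{2k}$ gives a weaker relaxation. That is only one reformulation among infinitely many. It is natural to ask whether another one closes the gap and, if not, how large a reformulation must be to make the gap small.

The closest earlier results concern linear and conic constraints. Ben-Tal and Nemirovski (2001b) showed that a linear formulation of a second-order cone of fixed dimension, with error $\varepsilon$, needs size of order $\log(1/\varepsilon)$, and that this order suffices. Scheiderer (2021) proved that every closed convex semialgebraic set in the plane has an exact second-order cone formulation. He later did the same for compact convex semialgebraic sets with Nash-smooth, positively curved boundary (Scheiderer, 2025). The known obstructions to conic formulations (Fawzi, 2019; Averkov, 2019) therefore cannot apply to the envelopes of $x^{2k+1}$. However, a cone constraint $w^2\leq xz$ is not given by a convex polynomial, so these results do not answer the question above.

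In this article, we show that the least size of a relaxation with error $\varepsilon$, by globally convex polynomials of any fixed degree $q\geq2$, is of order $\log\log(1/\varepsilon)$. The upper bound comes from an explicit quadratic system. The lower bound rests on the fact that the tangents to $x^{2k+1}$ cross the curve, even though they may do so outside the range of $x$. We then show that admitting exponentials, logarithms and reciprocals still does not give an exact formulation.

## 2. Statement of the problem

Let $n=2k+1$ with $k\geq1$, and let $a<0<b$. We denote the convex and concave envelopes of $x^n$ on $[a,b]$ by $l_k$ and $u_k$. The following description is due to Liberti and Pantelides (2003). The polynomial
$$Q^k(x)=1+2x+\dots+2kx^{2k-1}$$
has one real root $r_k$, and $-1<r_k<0$. Put $c=r_ka$. If $c<b$, then $l_k$ is affine on $[a,c]$ and equals $x^n$ on $[c,b]$. Otherwise it is affine on $[a,b]$. The envelope $u_k$ is obtained through the symmetry $(x,z)\mapsto(-x,-z)$.

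A *formulation* is a system of convex constraints
$$g_i(\xi)\leq0\quad(i=1,\dots,m),\qquad \xi=(x,z,w)\in\mathbb R^N,\tag{1}$$
where $w$ is a vector of auxiliary variables. Its *size* is $M=N+m$. It has *degree at most $q$* if every $g_i$ is a polynomial of degree at most $q$ which is convex on all of $\mathbb R^N$. Coefficients may be arbitrary real numbers, and a linear equation counts as two inequalities. We write $F$ for the feasible set and
$$v(x)=\inf\{z:(x,z,w)\in F\text{ for some }w\}\tag{2}$$
for its lower boundary, which is a convex function.

A formulation is an *$\varepsilon$-relaxation* of $x^n$ if the projection of $F$ on the $(x,z)$-plane contains the graph of $x^n$ over $[a,b]$, and all points of this projection satisfy
$$a\leq x\leq b,\qquad l_k(x)-\varepsilon\leq z\leq u_k(x)+\varepsilon.\tag{3}$$
Our problem is to estimate the least size $M_q(\varepsilon)$ of an $\varepsilon$-relaxation of degree at most $q$.

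## 3. A convex quadratic relaxation

We introduce variables $w_e$ standing for powers $t^e$, and relax the expansions of $(t^i\pm t^j)^2$. Each exponent, apart from the smallest and largest ones, will be the mean of two others, as in the mediated sets of Reznick (1989). Squares of sums and differences also appear in the certificates of Scheiderer (2025). What matters here is that a very sparse set of exponents suffices.

### 3.1. SHORT INTERVALS

Let $\mathcal E=\{h2^r:1\leq h\leq n,\ r\geq0\}$. For each $e\in\mathcal E$ with $e\geq3$, we fix a decomposition
$$e=i+j,\qquad i,j\in\mathcal E,\qquad j\geq2i.\tag{4}$$
To obtain one, write $e=h2^r$, where either $h=4$ or $h$ is odd with $3\leq h\leq n$, and take $i=2^r$, $j=(h-1)2^r$.

Let $\rho=2^{-7}$ and let $T\geq n$ be an integer. On the variables $w_e$ with $e\in\mathcal E$ and $e\leq2T$, we impose
$$|w_1|\leq\rho,\qquad w_1^2\leq w_2,\tag{5}$$
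$$(w_i\pm w_j)^2\leq w_{2i}\pm2w_e+w_{2j}\qquad(3\leq e\leq T),\tag{6}$$
$$|w_e|\leq\rho^e\qquad(T<e\leq2T).\tag{7}$$
In (6), the indices $i,j$ are those of (4) and both signs are used. The system is convex quadratic and has size $O(n\log T)$. For a cubic, the exponents are $1,2,3,4,6,8,12,16,\dots$

**LEMMA 3.1.** *Let $p(t)=\sum_{j=0}^np_jt^j$ satisfy $\sum_{j\geq3}\sqrt j\,|p_j|\leq p_2$. For $|t|\leq\rho$, the values $w_e=t^e$ satisfy (5)–(7). Moreover, every solution of (5)–(7) satisfies*
$$p_0+\sum_{j=1}^np_jw_j\geq p(w_1)-p_2\rho^T.\tag{8}$$

*Proof.* The first claim follows by substitution. For the second, put
$$t=w_1,\qquad \delta_e=w_e-t^e,\qquad \Theta=\max_e|\delta_e|/\sqrt e.$$
Then $\delta_1=0$ and $\delta_2\geq0$. Expanding (6) and discarding $(\delta_i\pm\delta_j)^2$ gives
$$2(t^i\pm t^j)(\delta_i\pm\delta_j)\leq\delta_{2i}\pm2\delta_e+\delta_{2j}.$$
Since both signs are available and $|t^i\pm t^j|\leq\rho+\rho^2$, we obtain
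$$2|\delta_e|\leq(\sqrt2+2\rho+2\rho^2)(\sqrt i+\sqrt j)\,\Theta.$$
The first factor is less than $1.43$. As $j\geq2i$, the second is at most $(1+\sqrt2)\sqrt{e/3}<1.394\sqrt e$. Their product is less than $2\sqrt e$.

Hence, if $\Theta>0$, the maximum defining it is attained at $e=2$ or at some $e>T$. In the latter case, (7) gives $|\delta_e|\leq2\rho^e\leq\rho^T$. Thus $\Theta\leq\delta_2+\rho^T$ in all cases, and
$$\sum_{j=1}^np_j\delta_j\geq p_2\delta_2-p_2\Theta\geq-p_2\rho^T.\qquad\square$$

### 3.2. THE WHOLE RANGE

**THEOREM 3.2.** *For fixed $k\geq1$ and $a<0<b$, we have $M_2(\varepsilon)=O(\log\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* We treat the two envelopes with separate auxiliary variables, so by symmetry it is enough to consider $l_k$. We may assume that $c<b$, since otherwise $l_k$ is affine.

For $s\in[c,b]$, the coefficients of $p(t)=s^n(1+t/n)^n$ satisfy $p_2\leq b^n$ and $0\leq p_j\leq2p_2/j!$ for $j\geq3$. Since
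$$\sum_{j\geq3}\frac{2\sqrt j}{j!}\leq\frac2{\sqrt3}\sum_{j\geq2}\frac1{j!}<1,$$
Lemma 3.1 applies. It relaxes $x^n$ from below on $[s,s(1+\rho/n)]$ with error at most $b^n\rho^T$.

Choose breakpoints $s_0=a$ and $s_1=c<s_2<\dots<s_\Lambda=b$, with $s_{i+1}\leq s_i(1+\rho/n)$ for $i\geq1$. Their number does not depend on $\varepsilon$. We join the pieces by the usual incremental model of separable programming:
$$x=a+\sum_{i=1}^\Lambda(x_i-s_{i-1}),\qquad s_{i-1}\leq x_i\leq s_i,\qquad z\geq a^n+\sum_{i=1}^\Lambda\bigl(z_i-l_k(s_{i-1})\bigr).\tag{9}$$
Here $z_1=l_k(x_1)$, which is linear. For $i\geq2$, we use a separate copy of (5)–(7) with $s=s_{i-1}$, set $x_i=s(1+w_1/n)$, and let $z_i$ be the left hand side of (8).

The slopes of $l_k$ are nondecreasing. Hence, for given $x$, the least value of
$$a^n+\sum_i\bigl(l_k(x_i)-l_k(s_{i-1})\bigr)$$
is obtained by filling the intervals from left to right, and equals $l_k(x)$. By Lemma 3.1, all points with $a\leq x\leq b$ and $z\geq l_k(x)$ are therefore feasible, and all feasible points satisfy $z\geq l_k(x)-\Lambda b^n\rho^T$. It suffices to take $T=O(\log(1/\varepsilon))$, and the size is $O(\Lambda n\log T)$. □

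## 4. The lower bound

The argument of this section applies to any real polynomial $f$ with a tangent that is not a global underestimator. Thus we suppose that
$$f(t^*)<f(s^*)+f'(s^*)(t^*-s^*)\tag{10}$$
for some real $s^*,t^*$. We fix an open interval $I$ containing $s^*$ and an integer $q\geq2$. We then consider a formulation of size $M$ and degree at most $q$ such that $|v-f|\leq\varepsilon$ on $I$. All implied constants depend only on $f,s^*,t^*,I$ and $q$.

Put $x_0=(s^*+t^*)/2$. Difference quotients with step $\sqrt\varepsilon$ show that, near $s^*$, each subgradient of $v$ at $s$ is $f'(s)+O(\sqrt\varepsilon)$. Hence there are constants $\sigma,\varepsilon_0\in(0,1)$ and a fixed compact interval $I_0\subset I\setminus\{x_0\}$ around $s^*$ such that
$$f(t)-v(s)-\mu(t-s)\leq-\sigma\qquad\text{for }t=2x_0-s\tag{11}$$
whenever $\varepsilon\leq\varepsilon_0$, $s\in I_0$ and $\mu\in\partial v(s)$. We assume that $0<\varepsilon\leq\varepsilon_0$.

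We shall continue the optimal solution of (2) along a circle in the complex plane through $s$ and $2x_0-s$. A nearly real point above $s$ must be close to the optimal solution, whereas (11) excludes nearly real points above $2x_0-s$. For very small $\varepsilon$, these two facts turn out to be incompatible.

### 4.1. MULTIPLIERS

We first restrict all functions to the affine hull of $F$, again denoted by $\mathbb R^N$, on which $x$ and $z$ are affine functions and $x$ is not constant. A polynomial vanishing on $F$ now vanishes identically, and such constraints are deleted. Averaging points of $F$ gives a point at which all remaining constraints are strict, so Slater's condition holds.

A convex polynomial which is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there (Belousov and Klatte, 2002). For $s\in I_0$ we can therefore choose $\gamma(s)\in F$ with $x=s$ and $z=v(s)$.

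Call $(\mu,\lambda)\in\mathbb R\times\mathbb R_+^m$ a *multiplier* at $s$ if
$$L_s(\xi)=z-v(s)-\mu(x-s)+\sum_i\lambda_ig_i(\xi)\geq0\qquad\text{on }\mathbb R^N.\tag{12}$$
Multipliers exist by Slater's condition, and each has $\mu\in\partial v(s)$. By convexity, (12) is equivalent to $\lambda_ig_i(\gamma(s))=0$ for all $i$ together with $\nabla L_s(\gamma(s))=0$.

For $J\subseteq\{1,\dots,m\}$, consider those $s\in I_0$ at which $J$ is minimal, under inclusion, among the supports of the vectors $\lambda$. These $2^m$ semialgebraic sets cover $I_0$. We fix a $J$ whose set $S$ has measure at least $2^{-m}|I_0|$.

At $s\in S$ there is only one multiplier $(\mu(s),\lambda(s))$ supported in $J$. Indeed, such multipliers are the solutions with $\lambda\geq0$ of a linear system in which $\lambda$ determines $\mu$. The line through two of them would contain a multiplier with smaller support. From now on, $L_s$ refers to this unique multiplier.

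A finite convex function which is affine on a line is affine on all parallel lines, and the directions of such lines form a subspace (Rockafellar, 1970, Section 8). Let $V$ be the space of directions along which all $g_i$, $i\in J$, are affine. Let $y\in\mathbb R^K$ be affine coordinates on $\mathbb R^N/V$, and let $y(s)$ be the image of $\gamma(s)$.

Being nonnegative, $L_s$ is constant along $V$, so it is a polynomial in $y$. If $L_s(\xi)=0$, then $L_s$ vanishes on the segment from $\gamma(s)$ to $\xi$. Each $g_i$, $i\in J$, is then affine on that segment, and hence on its line. It follows that $y(s)$ is the only real zero of $L_s$.

Finally, $g_i(\gamma(t))=0$ for $i\in J$ and $t\in S$, so
$$L_s(y(t))=v(t)-v(s)-\mu(s)(t-s)\qquad(s,t\in S).\tag{13}$$
This identity plays the role of the slack factorization in the theory of conic formulations (Gouveia et al., 2013).

### 4.2. ALGEBRAIC FUNCTIONS

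We use the following case of effective quantifier elimination (Basu et al., 2006, Theorem 14.16). The projection on $\mathbb R^2$ of the real zero set of a polynomial of degree $D\geq2$ in $h+2$ variables can be described by sign conditions on $D^{O(h)}$ polynomials of degree $D^{O(h)}$.

**LEMMA 4.1.** *Let $\varphi$ be one of the functions $v-f$, $\lambda_i$ or $y_j$ on $S$, for any choice of the coordinates $y$. Then $\varphi$ is semialgebraic, and $R(s,\varphi(s))=0$ on $S$ for some nonzero square-free polynomial $R$ of degree at most $\Delta=2^{O(M)}$.*

*Proof.* Let $W$ be the set of $(\xi,\mu,(\lambda_i)_{i\in J})$ such that
$$\xi\in F,\qquad g_i(\xi)=0,\ \lambda_i\geq0\ \ (i\in J),\qquad \nabla\Bigl(z-\mu x+\sum_{i\in J}\lambda_ig_i\Bigr)(\xi)=0.$$
Using squared slack variables and summing the squares of the equations, we write $W$ as a projection of the zero set of one polynomial of degree at most $2q$ in $O(M)$ variables.

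Each point of $W$ with $x=s\in S$ consists of a minimizer in (2) and a multiplier supported in $J$. It therefore has $z=v(s)$, $\lambda=\lambda(s)$ and $y=y(s)$.

Let $\varphi$ be $v$, $\lambda_i$ or $y_j$. The corresponding planar image of $W$ has exactly one point above $s\in S$, namely $(s,\varphi(s))$. This point is not interior to the image, so one of the nonzero polynomials describing the image vanishes there. We take their product and remove repeated factors. For $v-f$, we substitute $\varphi+f(x)$ into the polynomial obtained for $v$. □

The next lemma combines the Newton polygon argument with a crude form of Cartan's minimum modulus estimate.

**LEMMA 4.2.** *Let $R(x,\varphi)$ be a nonzero polynomial of degree at most $D$, where $D\geq1$. There is a set $\Sigma\subset\mathbb C$ of at most $(D+1)^2$ points with the following property. For $0<\kappa\leq1\leq r$, the values of $\log|\varphi|$ subject to*
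$$R(x,\varphi)=0,\qquad\varphi\neq0,\qquad|x|\leq r,\qquad\operatorname{dist}(x,\Sigma)\geq\kappa$$
*are covered by $O(D^3\log(3r/\kappa))$ intervals of length one.*

*Proof.* Write $R=\sum_ic_i(x)\varphi^i$, and let $\Sigma$ consist of the zeros of the nonzero $c_i$. For admissible $x,x'$ and $\omega\in\Sigma$, we have $|x-\omega|\leq(3r/\kappa)|x'-\omega|$. Hence each $\log|c_i(x)|$ with $c_i\neq0$ varies by at most $D\log(3r/\kappa)$.

At a root $\varphi\neq0$, the largest term of $R$ is at most $D$ times the second largest in modulus. So, for some $i\neq j$,
$$\bigl|(i-j)\log|\varphi|-\log|c_j(x)/c_i(x)|\bigr|\leq\log D.$$
Each pair $(i,j)$ thus confines $\log|\varphi|$ to an interval of length $O(D\log(3r/\kappa))$. □

### 4.3. CHOICE OF COORDINATES

The coefficients in (1) are unrestricted, so we need coordinates in which $L_s$ is well scaled for many values of $s$ at once.

**LEMMA 4.3.** *There are a set $S'\subseteq S$ of measure at least $2^{-O(M^2)}$, coordinates $y$, and a number $G=M^{O(1)}$ such that, for all $s\in S'$:*

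1. *$|y(s)|\leq G$;*
2. *the coefficients of $L_s$ are at most $G$ in modulus;*
3. *$L_s(y)\geq G^{-1}\min\{1,|y-y(s)|\}^q$ for all real $y$.*

*Proof.* Apply Lemmas 4.1 and 4.2 to the functions $\lambda_i$, $i\in J$. With a suitable $\kappa=2^{-O(M)}$, discarding the points within $\kappa$ of the sets $\Sigma$ removes at most half the measure of $S$. On the remainder, each $\log\lambda_i$ lies in one of $2^{O(M)}$ unit intervals. By the pigeonhole principle, there is a set $S'$ of measure at least $2^{-O(M^2)}$ on which every $\lambda_i$, $i\in J$, varies by a factor less than 3.

If $K=0$, there is nothing more to prove. Otherwise fix $s_0\in S'$, put $L=L_{s_0}$, and take $y(s_0)$ as the origin. Since $L$ is convex and nonnegative with a unique zero, $\{y:L(y)+L(-y)\leq1\}$ is a symmetric convex body. By the theorem of John (1948), we can choose linear coordinates in which it lies between the balls of radii $1$ and $M$. Consequently,
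$$L(y)\leq1\ \text{ if }|y|\leq1,\qquad L(y)+L(-y)\geq|y|/M\ \text{ if }|y|\geq M.\tag{14}$$

We need two consequences of the equivalence of norms on polynomials of degree at most $q$. First, such a polynomial which is bounded by 1 on the unit ball has coefficients $O(1)$ in any dimension, because each monomial involves at most $q$ variables. Second, if a univariate polynomial $\psi$ of degree at most $q$ is convex and nonnegative with $\psi(0)=0$, then its maximum on $[0,t]$ is $\psi(t)$, and so
$$\psi(T)=O\bigl((|T|/t)^q\,\psi(t)\bigr)\qquad(|T|\geq t>0).\tag{15}$$

*Property 1.* By (13), $L(y(s))=O(1)$. By (15), $L(-y(s))=O(1)$ as well. Now (14) gives $|y(s)|=O(M)$.

*Property 2.* Let $B_s$ be the difference between $L$ and its tangent plane at $y(s)$. Both $B_s$ and $L_s$ are linear combinations of the nonnegative functions
$$g_i(\xi)-g_i(\gamma(s))-\nabla g_i(\gamma(s))\cdot(\xi-\gamma(s)),\qquad i\in J,$$
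with weights $\lambda_i(s_0)$ and $\lambda_i(s)$ respectively. Hence $B_s/3\leq L_s\leq3B_s$. The coefficients of $L$ are $O(1)$, so property 1 bounds $B_s$, and therefore $L_s$, by $M^{O(1)}$ on the unit ball. The bound on the coefficients follows.

*Property 3.* For a unit vector $u$, put $\psi(t)=B_s(y(s)+tu)$. Convexity gives
$$L(y(s)\pm Tu)\geq2L(\pm Tu/2)-L(-y(s)).$$
For $T\geq2M$, it follows from (14) that
$$\psi(T)+\psi(-T)\geq T/M-2L(-y(s))-2L(y(s)).$$
The right hand side is at least 2 for some $T=O(M)$. By (15), $\psi(t)\geq t^q/M^{O(1)}$ for $0<t\leq1$. Since $\psi$ is nondecreasing for $t\geq0$ and $L_s\geq B_s/3$, the claim follows. □

### 4.4. CONTINUATION AROUND A CIRCLE

**THEOREM 4.4.** *Let the polynomial $f$ satisfy (10), let $I$ be an open interval containing $s^*$, and let $q\geq2$. There is a constant $C$ such that every formulation of size $M$ and degree at most $q$ with $|v-f|\leq\varepsilon$ on $I$ satisfies*
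$$\varepsilon\geq\exp(-2^{CM}).$$

*Proof.* It is enough to treat $0<\varepsilon\leq\varepsilon_0$. Call a quantity *moderate* if it is at most $\exp(2^{O(M)})$.

*Choice of the circle.* Use the coordinates of Lemma 4.3, and take the polynomials given by Lemma 4.1 for $v-f$ and for each $y_j$. If $R$ is the polynomial for $y_j$, take also the resultant of $R(x,Y)$ and $R(x,Y+\varphi)$ with respect to $Y$. This is a nonzero polynomial of degree at most $2\Delta^2$, and it vanishes when $\varphi$ is a difference of two roots of $R(x,\cdot)$. Apply Lemma 4.2 to all these polynomials.

For $s\in S'$, consider the circle
$$x(\theta)=x_0+(s-x_0)e^{\mathrm i\theta},\qquad\theta\in\mathbb R,$$
which lies in a fixed disc. The values of $s$ for which it passes within $\kappa$ of one of the sets $\Sigma$ have measure at most $2^{O(M)}\kappa$. With a suitable $\kappa=2^{-O(M^2)}$, a subset of $S'$ of positive measure remains.

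We choose $s$ in this subset, avoiding finitely many further values, so that:

- $s$ is interior to $S$, and the semialgebraic functions $v$ and $y_j$ are analytic at $s$;
- the circle contains no zero of the leading coefficients or discriminants of the polynomials for $v-f$ and $y_j$.

*Properties of the continuation.* The germs of $v-f$ and $y$ at $s$ now continue analytically along the circle. Denote the continuations by $\eta(\theta)$ and $Y(\theta)$. The germs are real, and (13) holds for $t$ near $s$. Therefore
$$Y(-\theta)=\overline{Y(\theta)},\qquad L_s(Y(\theta))=\eta(\theta)+h(x(\theta)),\tag{16}$$
where $h(x)=f(x)-v(s)-\mu(s)(x-s)$.

One turn around the circle permutes at most $\Delta$ roots of each polynomial. Each coordinate of $Y$ thus repeats after at most $\Delta$ turns. Taking the least common multiple, we find that $Y$ has a period $2\pi\tau$ with
$$\tau=2^\nu\tau',\qquad\tau'\text{ odd},\qquad2^\nu\leq\Delta.\tag{17}$$

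Let $\varphi(\theta)$ be $\eta(\theta)$, a coordinate of $Y(\theta)$, or a coordinate of $Y(\theta+2\pi j)-Y(\theta)$ for an integer $j$. This function is continuous. By Lemma 4.2, the values of $\log|\varphi|$ at points where $\varphi\neq0$ lie in a set of measure $2^{O(M)}$. By the intermediate value theorem, either $\varphi$ vanishes identically, or it never vanishes and $|\varphi|$ varies by a moderate factor. Hence there is a moderate $H$ such that, for all $\theta$ and $j$,
$$|\eta(\theta)|\leq H\varepsilon,\qquad|Y(\theta)|\leq H,\qquad|Y(\theta+2\pi j)-Y(\theta)|\leq H|Y(2\pi j)-Y(0)|.\tag{18}$$

*Halving the period.* Put
$$\beta_j=|Y(2\pi j)-Y(0)|+\varepsilon.$$
These numbers are moderate, and $\beta_\tau=\varepsilon$. Taking $\theta=-\pi j$ in (18) and using (16), we get
$$|\operatorname{Im}Y(\pi j)|\leq H\beta_j.\tag{19}$$
By property 2 of Lemma 4.3, $L_s$ has a moderate Lipschitz constant on the complex ball of radius $H$. From (16), (18) and (19), we obtain a moderate $H_1$ with
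$$0\leq L_s(\operatorname{Re}Y(\pi j))\leq H_1\beta_j+h(x(\pi j)).\tag{20}$$

If $j$ is odd, then $x(\pi j)=2x_0-s$. Inequalities (11) and (20) give
$$\beta_j\geq\sigma/H_1.\tag{21}$$

If $j$ is even, then $x(\pi j)=s$ and $h(s)\leq\varepsilon\leq\beta_j$. Property 3 of Lemma 4.3 and (20) give
$$\min\{1,|\operatorname{Re}Y(\pi j)-Y(0)|\}\leq\bigl(G(H_1+1)\beta_j\bigr)^{1/q}.$$
Both $|\operatorname{Re}Y(\pi j)-Y(0)|$ and $\beta_j$ are moderate. Together with (19), this yields a moderate $H_2\geq1$ such that
$$\beta_{j/2}\leq H_2\beta_j^{1/q}\qquad\text{for all even }j.\tag{22}$$

We apply (22) $\nu$ times, starting from $j=\tau$, and then apply (21). As $1+1/q+1/q^2+\dots\leq2$, the result is
$$\sigma/H_1\leq\beta_{\tau'}\leq H_2^2\,\varepsilon^{1/q^\nu}.$$
By (17), $q^\nu\leq\Delta^{\log_2q}=2^{O(M)}$. Hence
$$\log(1/\varepsilon)\leq q^\nu\log(H_1H_2^2/\sigma)\leq2^{O(M)}.\qquad\square$$

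We can now answer the question of Section 2.

**THEOREM 4.5.** *For fixed $k\geq1$, $a<0<b$ and $q\geq2$,*
$$M_q(\varepsilon)=\Theta(\log\log(1/\varepsilon))\qquad\text{as }\varepsilon\to0.$$

*Proof.* The upper bound follows from Theorem 3.2. For the lower bound, we may assume by symmetry that $|a|\leq b$, so that $c<b$. Every $\varepsilon$-relaxation then has $|v(x)-x^n|\leq\varepsilon$ on $I=(c,b)$. Since $n\geq3$ is odd, (10) holds for any $s^*\in I$ and all sufficiently negative $t^*$. Theorem 4.4 applies. □

## 5. Analytic constraints

Reformulations may also use constraints which are not polynomial. Call a constraint $g(\xi)\leq0$ *analytic* if $g$ is convex and real analytic on an open convex set $\Omega$, and $\{\xi\in\Omega:g(\xi)\leq0\}$ is closed in $\mathbb R^N$. This includes globally convex polynomials of every degree, the constraints $w\geq e^u$ and $w\leq\log u$, the constraint $w\geq1/u$ for $u>0$, and geometric programming constraints in convex form.

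No positive bound on the error in terms of size alone can hold for this class. Indeed, approximating $\sqrt{l_k''}$ in $L^2[a,b]$ by a polynomial and integrating its square twice gives a single globally convex polynomial arbitrarily close to $l_k$. Nevertheless, the error is never zero.

We use the theorem of Sullivan (1971) that the link of every point of a real analytic set has even Euler characteristic $\chi$. The following consequence is standard, and we include its derivation.

**LEMMA 5.1.** *Let $A\subset\mathbb R^N$ be a closed real analytic set on which the coordinate $x$ is a proper function. Outside a closed discrete set of values $t$, the parity of $\chi(A\cap\{x=t\})$ is constant.*

*Proof.* By Whitney stratification and Thom's isotopy lemma, $x:A\to\mathbb R$ is a locally trivial fibration outside a closed discrete set of values (Verdier, 1976). Take $t_1<t_2$ outside this set. Attach to $A\cap\{t_1\leq x\leq t_2\}$ a cone over the union of its two end fibres, and triangulate the resulting compact space (Łojasiewicz, 1964). Every point except the apex has a neighbourhood homeomorphic to a neighbourhood in $A$, so its link has even Euler characteristic.

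For a simplex $\alpha$, let $n(\alpha)$ count the simplices properly containing it. This number has the same parity as the Euler characteristic of the link of an interior point of $\alpha$. Every simplex has an even number of nonempty proper faces, so $\sum_\alpha n(\alpha)$ is even. The link of the apex must therefore have even Euler characteristic as well. This link is the disjoint union of the two fibres. □

**THEOREM 5.2.** *Let $f$ be real analytic on $\mathbb R$. Consider a finite system of analytic constraints whose projection contains the graph of $f$ over $[a,b]$. For all but finitely many $s\in[a,b]$ with $v(s)=f(s)$, the tangent to $f$ at $s$ underestimates $f$ on all of $\mathbb R$.*

*In particular, for $f(x)=x^{2k+1}$ with $k\geq1$, we have $v(s)=f(s)$ at only finitely many points of $[a,b]$, and no such system gives both envelopes exactly.*

*Proof.* Suppose that there is an infinite set $S\subset(a,b)$ of points at which $v=f$ and the tangent is not a global underestimator. Since $v$ is convex and $v\leq f$ on $[a,b]$, the inequality
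$$z\geq f(s)+f'(s)(x-s)\tag{23}$$
holds on $F$ for each $s\in S$.

Let $F_s$ be the nonempty fibre of $F$ above $(s,f(s))$. Passing to an infinite subset of $S$, we may assume that the set $J$ of constraints vanishing throughout $F_s$ does not depend on $s$. By averaging, choose $\gamma(s)\in F_s$ at which all other constraints are strict. Let $X$ be the closed convex set defined by the constraints in $J$ alone. It agrees with $F$ near $\gamma(s)$, so (23) holds on all of $X$.

Let $X_s$ be the fibre of $X$ above $(s,f(s))$, and let $\xi\in X_s\setminus\{\gamma(s)\}$. An initial part of the segment from $\gamma(s)$ to $\xi$ lies in $F_s$. By analyticity, each $g_i$, $i\in J$, vanishes on the whole intersection of the line through these points with its domain. This intersection is open in the line. It is also closed, because $\{g_i\leq0\}$ is closed. Hence the entire line lies in $X_s$.

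It follows that $X_s=\gamma(s)+V$, where $V$ consists of the vectors in the lineality space of $X$ with zero $x$ and $z$ components. All $g_i$, $i\in J$, vanish on $X_s$, and $V$ does not depend on $s$.

Now consider the closed real analytic set
$$A=\{\xi\in V^\perp:\ g_i(\xi)=0\ (i\in J),\ z=f(x)\}\subseteq X.$$
A recession direction of $X$ with zero $x$ and $z$ components is a recession direction of $X_s$, and so lies in $V$. Therefore the part of $X\cap V^\perp$ above any compact rectangle is compact, and $x$ is proper on $A$.

Above each $s\in S$, the set $A$ has exactly one point. As $S$ is infinite and bounded, Lemma 5.1 shows that the fibres of $A$ have odd Euler characteristic, and are thus nonempty, for a dense set of $t\in\mathbb R$. For those $t$, the point $(t,f(t))$ satisfies (23). By continuity it does so for all $t$, which contradicts the choice of $S$.

The last assertion follows because no tangent to $x^{2k+1}$ is a global underestimator, while $l_k=x^{2k+1}$ on an interval, after applying the symmetry if necessary. □

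## 6. Comparison with other formulations

Table 1 compares the sizes required by different classes of constraints.

*Table 1.* Relaxations of $x^{2k+1}$ on $[a,b]$, for fixed $k\geq1$ and $a<0<b$.

| Constraints | Size for error $\varepsilon$ | Exact formulation |
|---|---|---|
| Linear | $\Omega(\log(1/\varepsilon))$ | No |
| Convex quadratic | $\Theta(\log\log(1/\varepsilon))$ | No |
| Globally convex polynomial, fixed degree $q\geq2$ | $\Theta(\log\log(1/\varepsilon))$ | No |
| Analytic, as in Section 5 | $O(1)$ | No |
| Second-order cone | $O(1)$ | Yes |

### 6.1. LINEAR AND BILINEAR REFORMULATIONS

The first row is the familiar counting argument. A polyhedron defined by $m$ inequalities has at most $2^m$ faces, so $v$ has at most $2^m$ affine pieces. On the curved part of an envelope, this forces an error of order at least $4^{-m}$. Convex quadratic constraints thus give an exponential saving in size, while any higher fixed degree can save only a further constant factor.

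The reformulation $z=wx$, $w=x^{2k}$ examined by Liberti and Pantelides (2003) gives a formulation of degree $2k$. Theorem 5.2 shows that its failure to be exact does not depend on the chosen factorization. Exactness cannot be restored by other products, by even powers of other expressions, or by finitely many valid linear cuts.

### 6.2. CONIC AND POWER CONSTRAINTS

The set $\{x\geq0,\ z\geq x^n\}$ has an exact second-order cone formulation (Ben-Tal and Nemirovski, 2001a). Using it in (9), with the single curved piece $[c,b]$, gives the last row of Table 1.

This shows that the closedness assumption in Section 5 is needed. The function $w^2/x-z$ is convex and analytic for $x>0$, but the set on which it is nonpositive is not closed. Likewise, $x^n-z$ is convex only where $x\geq0$. Our lower bounds do not apply to polynomials that are convex only on the range of the variables, such as this one or the $\alpha$BB underestimators of Androulakis et al. (1995).

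## 7. Conclusion

For a fixed monomial $x^{2k+1}$ on a fixed range with zero in its interior, globally convex polynomial constraints of any fixed degree $q\geq2$ approximate the envelopes within $\varepsilon$ at size $\Theta(\log\log(1/\varepsilon))$. An explicit convex quadratic system attains this order. No finite system of analytic constraints in the sense of Section 5 is exact, so a solver that is to use the exact envelopes needs a constraint of another kind, such as a cone or a power restricted to a half-line.

The constants in the construction are large and depend on $k$, $a$ and $b$, and we make no claim about computational performance. We have not determined whether the upper bound can be made uniform as $a/b$ tends to zero.
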